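\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\title{Learning Separable Classes by Binary Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moshkovitz and Tishby proved that a combinatorial condition, separability,
suffices for proper learning with bounded memory. We give a short,
self-contained proof of their theorem. Our learner repeats a single step: it
counts the examples that fall in one set, and compares the count with the
median prediction of the remaining hypotheses. The analysis applies the
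definition of separability directly. It needs neither the passage from global
to local separation nor the two sampling subroutines of the original proof.
With the same number of examples, it also lowers the memory for an
$(\alpha,\epsilon)$-separable class $\cH$ from $O(\log|\cH|/\alpha^2)$ to
$O(\log|\cH|\cdot\log(2/\alpha))$ bits.
\end{abstract}

\section{Introduction}
A learner that reads a long stream of examples may have no room to keep them.
For some classes this is fatal: learning parities takes either quadratic memory
or exponentially many examples \cite{raz}, and strong lower bounds extend to
classes that are sufficiently ``mixing'' \cite{mm17,mm18}. In the other
direction, Moshkovitz and Tishby \cite{mt} introduced an anti-mixing condition
called $(\alpha,\epsilon)$-\emph{separability}. Their main theorem says that a
class $\cH$ satisfying it can be properly learned, under a known distribution,
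with
\begin{equation}\label{eq:mt}
O\!\left(\log|\cH|\cdot\frac{\log\log|\cH|+\log(2/\alpha)}{\alpha^5}\right)
\text{ examples and }
O\!\left(\frac{\log|\cH|}{\alpha^2}\right)\text{ bits.}
\end{equation}
In this paper we prove that theorem with a simpler learner and a simpler
analysis.

\subsection{Intuition for the Algorithm}
As in \cite{mt}, the learner shrinks a set $T$ of candidates and remembers $T$
through the answers that led to it. Separability says that either much of $T$
lies in a small ball, or two large parts of $T$ behave differently \emph{on
average} on some set $S$ of examples.

The learner of \cite{mt} prepares two subsets of $T$ and then uses the data to
decide which one to delete. For this, \emph{every} member of one subset must be
distinguishable from \emph{every} member of the other. The main combinatorial
step of that proof therefore upgrades a gap between averages to a gap between
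individual hypotheses. The proof also analyzes two sampling procedures: a
closeness test for the first alternative, and a ratio of two random counts for
the second.

We measure first and decide what to delete afterwards. Each candidate predicts
the value of a statistic, and we compare the observed value with the median
prediction. If it is clearly above or clearly below the median, half of $T$ is
refuted. Otherwise we keep only the candidates whose predictions are near the
median. These cannot make up almost all of $T$, because then any two large parts
of $T$ would have almost the same average. So a gap between averages is all we
need.

The statistic is the square root of a frequency. On this scale the sampling
error has the same bound for rare and for common events, so one counter and one
tail bound serve both alternatives.

\subsection{Informal Summary of the Results}
\begin{enumerate}
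\item We prove that separable classes are properly learnable within the bounds
\eqref{eq:mt}. The whole proof is in Appendix~\ref{apx:main} and relies on no
result of \cite{mt}.
\item One more counting step shows that the same learner uses only
$O(\log|\cH|\cdot\log(2/\alpha))$ bits.
\item The argument of \cite{mt} yields error $3\epsilon$ when
$\epsilon=\Omega(\alpha)$. Ours yields error $2\epsilon$ within the same
resources whenever $\epsilon\ge\alpha^3$, and gives explicit bounds for all
smaller $\epsilon$. Two examples show that \eqref{eq:mt} needs both some slack
in the error and some lower bound on $\epsilon$.
\end{enumerate}

\subsection{Paper Outline}
Section~\ref{sec:related} describes earlier work and the ideas we take from it.
Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:sep} recalls
separability and states the theorem, and Section~\ref{sec:examples} contains the
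examples. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}
The closest work is \cite{mt}. We follow it in the definitions, in the events
whose frequencies are measured, and in the plan of shrinking a candidate set
that is stored as a list of answers. We dispense with its global-to-local claim
(Claim~2 there), with the subsets and thresholds which that claim supplies to
the learner, and with the subroutines \emph{Is-close} and \emph{Estimate}. We
know of no other proof of \eqref{eq:mt}.

Steinhardt, Valiant and Wager \cite[Theorem~7]{svw} showed that a learner making
$q$ statistical queries \cite{kearns} of tolerance $t$ can be simulated with
$O(\log|\cH|\cdot\log(q/t))$ bits. The idea of paying only for answers that
halve the candidate set, which is behind our improved memory bound, comes from
their work. Applying their simulation to the learner of \cite{mt} already gives
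a memory bound close to ours. That route, however, needs both proofs, and its
sample bound is quadratic in $\log|\cH|$. Gonen, Lovett and Moshkovitz
\cite{glm} combined the simulation with boosting. They obtained bounded-memory
learners under a different assumption, namely small statistical query dimension
under all nearby distributions.

Measuring frequencies on the square-root scale is also a known idea. The tail
bound we use is due to Okamoto \cite{okamoto}, and Feldman \cite{feldman} used
this scale to simplify the analysis of variance-sensitive statistical queries.

\section{A Binary Search Algorithm}\label{sec:alg}
Let $\cH$ be a class of at least two Boolean functions on a finite domain $\cX$,
and let $\alpha,\epsilon\in(0,1]$. We write $\log$ for the logarithm to base
$2$. The learner receives independent examples $(x,f(x))$, where $f\in\cH$ is
unknown and, as in \cite{mt}, $x$ is uniform in $\cX$. The \emph{ball} of radius
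$\epsilon$ around $c\in\cH$ is
\[
B_c(\epsilon)=\{h\in\cH:\ \Pr\nolimits_x[h(x)\ne c(x)]\le\epsilon\}.
\]
A learner is a branching program. It uses $b$ bits if each layer has at most
$2^b$ states, and the computation of its transitions is not charged. An
\emph{$(m,b,\delta,\epsilon)$-learner} uses at most $m$ examples and $b$ bits,
and for every $f\in\cH$ it returns a member of $B_f(\epsilon)$ with probability
at least $1-\delta$. All learners in this paper are proper: their output lies in
$\cH$.

A \emph{query} is a set $Q\subseteq\cX\times\{0,1\}$. It gives each hypothesis
the \emph{score}
\[
\sigma(h)=\sqrt{\Pr\nolimits_x[(x,h(x))\in Q]}.
\]
Put $\tau=\frac1{16}\sqrt{\min\{\alpha^3,\epsilon\}}$. We call $Q$ \emph{good
for} $T\subseteq\cH$ if every $W\subseteq T$ whose scores lie in an interval of
length $4\tau$ satisfies
\begin{equation}\label{eq:good}
|W|\le\left(1-\frac{\alpha^2}{2}\right)|T|
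\qquad\text{or}\qquad
W\subseteq B_c(2\epsilon)\text{ for some }c\in\cH.
\end{equation}
In a separable class every nonempty $T$ has a good query
(Claim~\ref{clm:good}). Fix one for each $T$. Fix also a \emph{median} of the
resulting scores: a number $\mu$ such that at most half of $T$ scores below
$\mu$ and at most half scores above it. The learner is
Algorithm~\ref{alg:search}.

\begin{algorithm}[ht]
\caption{Binary search, with $k$ examples per round}\label{alg:search}
\begin{algorithmic}[1]
\STATE $T:=\cH$
\WHILE{no ball $B_c(2\epsilon)$ contains $T$}
\STATE let $Q$ and $\mu$ be the query and the median fixed for $T$
\STATE read $k$ examples, count the number $Y$ that lie in $Q$, and put
$r:=\sqrt{Y/k}$
\STATE $T:=\begin{cases}
\{h\in T:\sigma(h)<\mu\} & \text{if } r<\mu-\tau\quad(\text{answer \textsc{low}})\\
\{h\in T:\sigma(h)>\mu\} & \text{if } r>\mu+\tau\quad(\text{answer \textsc{high}})\\
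\{h\in T:|\sigma(h)-\mu|\le2\tau\} & \text{otherwise}\quad(\text{answer \textsc{near}})
\end{cases}$
\ENDWHILE
\RETURN the first $c\in\cH$ with $T\subseteq B_c(2\epsilon)$
\end{algorithmic}
\end{algorithm}

\subsection*{Statistical Queries}
The analysis needs only that $|r-\sigma(f)|\le\tau$ in each round. Since
$|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$ for $u,v\ge0$, one statistical query of
tolerance $\tau^2$ provides such an $r$. Thus our learner, like that of
\cite{mt}, also runs in the model of \cite{kearns}.

\section{Separable Classes}\label{sec:sep}
For nonempty $S\subseteq\cX$, let $d(S,h)$ be the fraction of $x\in S$ with
$h(x)=1$. Let $d(S,T)$ be the average of $d(S,h)$ over $h\in T$.

\begin{definition}[\cite{mt}]\label{def:sep}
A set $T\subseteq\cH$ is \emph{tight} if $|T\cap B_c(\epsilon)|\ge\alpha|T|$ for
some $c\in\cH$. The class $\cH$ is \emph{$(\alpha,\epsilon)$-separable} if every
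$T\subseteq\cH$ either is tight, or admits a set $S\subseteq\cX$ and disjoint
sets $T_0,T_1\subseteq T$ with
\[
|S|\ge\alpha|\cX|,\qquad |T_0|,|T_1|\ge\alpha|T|,\qquad
|d(S,T_0)-d(S,T_1)|\ge\alpha.
\]
\end{definition}

Separability enters the proof only through the next claim.

\begin{claim}\label{clm:good}
If $\cH$ is $(\alpha,\epsilon)$-separable, then every nonempty $T\subseteq\cH$
has a good query.
\end{claim}

\begin{theorem}\label{thm:main}
Let $\cH$ be $(\alpha,\epsilon)$-separable. For a suitable $k$,
Algorithm~\ref{alg:search} is an $(m,b,0.1,2\epsilon)$-learner for $\cH$ with
\[
m=O\!\left(\log|\cH|\cdot
\frac{\log\log|\cH|+\log(2/\alpha)}{\alpha^2\min\{\alpha^3,\epsilon\}}\right),
\qquad
b=O\!\left(\log|\cH|\cdot\log\frac2\alpha+\log\frac1\epsilon\right).
\]
In particular, if $\epsilon\ge\alpha^3$ then it meets both bounds in
\eqref{eq:mt}, and $b=O(\log|\cH|\cdot\log(2/\alpha))$.
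\end{theorem}

This contains the main theorem of \cite{mt} (Theorem~3 there, restated in its
Appendix~D as the existence of a learner). That theorem is printed with the $O$
symbols suppressed and with no condition on $\epsilon$, so we spell out the
comparison.

\textbf{The error.} The closeness test of \cite{mt} guarantees error
$3\epsilon$, and we get $2\epsilon$. For $0<\eta\le1$ our proof gives
$(1+\eta)\epsilon$ without change, on taking
$\tau=\frac1{16}\sqrt{\min\{\alpha^3,\eta^2\epsilon\}}$ and using the radius
$(1+\eta)\epsilon$ in place of $2\epsilon$. The bounds on $m$ and $b$ then have
$\eta^2\epsilon$ in place of $\epsilon$. Error exactly $\epsilon$ is impossible
(Claim~\ref{clm:exact}).

\textbf{The range of $\epsilon$.} With the number of repetitions chosen in
\cite{mt}, the analysis of the closeness test requires
$\epsilon=\Omega(\alpha)$. The discussion following the theorem there argues
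that generally $\epsilon\ge\alpha^2$, and all three of its applications have
$\epsilon\ge\alpha$. The range $\epsilon\ge\alpha^3$ includes these cases. With
no restriction on $\epsilon$, the sample bound in \eqref{eq:mt} is false
(Claim~\ref{clm:small}).

\section{Separable Classes: Examples}\label{sec:examples}
The first example illustrates the gain in memory. The other two justify the form
of Theorem~\ref{thm:main}. None of them is used in its proof.

\subsection{Decision Lists}
Decision lists on $n$ variables have $\log|\cH|=O(n\log n)$. For constant
$\epsilon$ and large $n$, they are $(1/(200n^4),\epsilon)$-separable by
\cite[Theorem~5]{mt}. With these parameters \eqref{eq:mt} allows $O(n^9\log n)$
bits, which is more than the $O(n^2\log n)$ bits that suffice to store a whole
sample. The small memory obtained for this class in \cite{mt} comes from a
specialized implementation. Theorem~\ref{thm:main} gives $O(n\log^2n)$ bits
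directly.

\subsection{Two Hypotheses}
A class of two hypotheses is $(1/2,\epsilon)$-separable for every $\epsilon$,
but telling the two apart may take long.

\begin{claim}\label{clm:small}
For every constant $C\ge1$ there are arbitrarily small $\epsilon$ and
$(1/2,\epsilon)$-separable classes of size $2$ for which every
$(m,b,0.1,C\epsilon)$-learner has $m=\Omega(1/\epsilon)$.
\end{claim}

\subsection{Marked Parities}
A class covered by two $\epsilon$-balls is also separable. Nevertheless,
deciding which ball contains the target can be as hard as learning a parity.

\begin{claim}\label{clm:exact}
Let $\epsilon_n=1/4+2^{-n-1}$. There is a family of
$(1/4,\epsilon_n)$-separable classes $\cH_n$, with $|\cH_n|=2^n+1$, that has no
$(\poly(n),O(n),0.1,\epsilon_n)$-learner.
\end{claim}

\section{Discussion and Open Questions}
We showed that separable classes can be learned by repeatedly comparing one
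count with a median. Like the general theorem of \cite{mt}, ours bounds the
number of examples and of memory states, and says nothing about running time. It
would be useful to identify classes for which good queries and approximate
medians can be computed quickly. We also leave open the best dependence of the
number of examples on $\alpha$.

\appendix

\section{Correctness proof for the binary search algorithm}\label{apx:main}

\begin{proof}[Proof of Claim~\ref{clm:good}]
In each case we choose $Q$ and then check \eqref{eq:good} for a set
$W\subseteq T$ whose scores differ by at most $4\tau$.

If $T$ is tight with center $c$, take $Q=\{(x,y):y\ne c(x)\}$, so that
$\sigma(h)^2=\Pr_x[h(x)\ne c(x)]$. If $W$ misses $B_c(\epsilon)$, then
$|W|\le(1-\alpha)|T|$. If $W$ meets $B_c(\epsilon)$, then all its scores are at
most $\sqrt\epsilon+4\tau\le\sqrt{2\epsilon}$, so $W\subseteq B_c(2\epsilon)$.

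Otherwise let $S,T_0,T_1$ be as in Definition~\ref{def:sep} and take
$Q=S\times\{1\}$. With $s=|S|/|\cX|\ge\alpha$ we have $d(S,h)=\sigma(h)^2/s$ and
$\sigma(h)\le\sqrt s$. Hence on $W$ the values $d(S,h)$ differ by at most
$4\tau\cdot2\sqrt s/s\le\alpha/2$, and on $T$ they differ by at most $1$. For
uniformly random $h_0\in T_0$ and $h_1\in T_1$,
\[
\alpha\le\E\,|d(S,h_0)-d(S,h_1)|
\le\frac\alpha2+\Pr[h_0\notin W]+\Pr[h_1\notin W]
\le\frac\alpha2+\frac{|T\setminus W|}{\alpha|T|},
\]
where the last step uses that $T_0,T_1$ are disjoint and have size at least
$\alpha|T|$. So $|T\setminus W|\ge\alpha^2|T|/2$.
\end{proof}

We use the Chernoff bound in the following form, and recall its derivation for
completeness.

\begin{claim}[Okamoto \cite{okamoto}]\label{clm:tail}
If $Y$ is binomial with $k$ trials and success probability $\sigma^2$, where
$\sigma\ge0$, then $\Pr[\,|\sqrt{Y/k}-\sigma|>\tau\,]\le2e^{-k\tau^2}$.
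\end{claim}
\begin{proof}
We may assume $\sigma>0$. Let $a=\sigma+\tau$ for the upper tail and
$a=\sigma-\tau$ for the lower tail, which is empty unless $a>0$. Markov's
inequality for $(a/\sigma)^{2Y}$, followed by $u\le e^{u-1}$, bounds the tail by
\[
(1+a^2-\sigma^2)^k(\sigma/a)^{2ka^2}
\le e^{k(a^2-\sigma^2)+2ka(\sigma-a)}=e^{-k\tau^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\ell=\lceil\log|\cH|\rceil$, $R=\lceil2\ell/\alpha^2\rceil$ and
$k=\lceil\tau^{-2}\ln(20R)\rceil$.

\textit{Number of examples:} The answers \textsc{low} and \textsc{high} leave at
most half of $T$, and \textsc{near} leaves a set that satisfies \eqref{eq:good}.
So each round either ends the loop or multiplies $|T|$ by at most
$1-\alpha^2/2$. After $R$ rounds of the second kind we have
$|T|\le2^\ell e^{-\ell}<1$, and the empty set lies in every ball. Hence every
run has at most $R$ rounds and reads at most $Rk$ examples, which is the stated
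bound.

\textit{Accuracy:} Each round uses fresh examples. By Claim~\ref{clm:tail} and a
union bound, $|r-\sigma(f)|\le\tau$ holds in all rounds with probability at
least $1-2Re^{-k\tau^2}\ge0.9$. In that event none of the three updates removes
$f$ from $T$, so the output $c$ satisfies $f\in B_c(2\epsilon)$.

\textit{Number of memory bits:} The list of past answers determines $T$, and
hence $Q$, $\mu$ and the output. The learner stores this list and a count
$Y\le k$. (The position within the round is determined by the layer.) This takes
$O(R+\log k)$ bits, which already proves \eqref{eq:mt} for
$\epsilon\ge\alpha^3$.

\textit{The improved memory bound:} At most $\ell$ answers differ from
\textsc{near}, since after $\ell$ halvings $|T|\le1$ and the loop ends. A list
is determined by its length and by the positions and values of these answers. So
the number of lists is at most
\[
(R+1)\,2^\ell\sum_{j\le\ell}\binom Rj\le(R+1)\left(\frac{2eR}{\ell}\right)^{\ell}
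=2^{O(\ell\log(2/\alpha))}.
\]
The count adds $O(\log k)=O(\log\ell+\log(2/\alpha)+\log(1/\epsilon))$ bits.
\end{proof}

\section{Proofs for the examples}\label{apx:examples}

\begin{proof}[Proof of Claim~\ref{clm:small}]
Let $|\cX|=N$ and $\epsilon=1/(2CN)$, and let $\cH$ consist of two functions
that differ at exactly one point. Every subset of $\cH$ is tight for
$\alpha=1/2$. Since $C\epsilon<1/N$, the learner must identify the target. The
sample contains the distinguishing point with probability at most $m/N$. So
success probability $0.9$ on both targets forces $m/N\ge0.8$, that is,
$m\ge0.4/(C\epsilon)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:exact}]
We use Raz's theorem \cite[Theorem~1]{raz}: there is $\gamma>0$ such that a
branching program with at most $n^2/25$ bits, reading at most $2^{\gamma n}$
samples $(x,\langle a,x\rangle)$, outputs $a$ with probability
$O(2^{-\gamma n})$. Here $a$ and all the $x$'s are independent and uniform in
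$\mathbb F_2^n$.

Let $\cX=\{0,1\}\times\mathbb F_2^n$. For each nonzero $a\in\mathbb F_2^n$
define
\[
f_a(0,x)=\langle a,x\rangle,\qquad f_a(1,a)=1,\qquad f_a(1,0)=a_1,\qquad
f_a(1,x)=0\ \text{ for }x\notin\{0,a\}.
\]
For $j\in\{0,1\}$, let $c_j$ equal $j$ at the point $(1,0)$ and $0$ elsewhere.
Let $\cH_n$ consist of $c_0$, $c_1$ and all the $f_a$. Then $f_a$ differs from
$c_{a_1}$ at exactly $2^{n-1}+1=\epsilon_n|\cX|$ points, and from each remaining
hypothesis at $2^{n-1}+2$ points or more. So the $\epsilon_n$-balls around $c_0$
and $c_1$ cover $\cH_n$, every subset is tight, and the class is separable.
Moreover $B_{f_a}(\epsilon_n)=\{f_a,c_{a_1}\}$, and both members take the value
$a_1$ at $(1,0)$. A successful learner therefore reveals $a_1$.

Suppose there were such a learner with $m=\poly(n)$ examples and $O(n)$ bits.
Given a parity sample $(x,\langle a,x\rangle)$ with $a\ne0$, toss a fair coin
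and feed the learner either $((0,x),\langle a,x\rangle)$ or $((1,x),0)$. The
point fed is uniform in $\cX$, and its label disagrees with $f_a$ with
probability at most $2^{-n}$. For large $n$ we thus obtain $a_1$ with
probability at least $0.9-m2^{-n}\ge0.8$. Permuting the coordinates of $x$ gives
any $a_i$ in the same way. Taking the majority of $O(\log n)$ runs for each $i$
in turn recovers $a$ with probability at least $2/3$, using $O(n)$ bits and
$\poly(n)$ samples. A uniform $a$ is nonzero with probability $1-2^{-n}$, and
the coins can be fixed by averaging. This contradicts Raz's theorem.
\end{proof}

\end{document}
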